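Claude

*Autonomous unpublished manuscript*

*Research article*

# Step complexity of convex inner approximations for disk permutation programs

**Abstract:** We studied how many convex subproblems a feasible method needs to solve a quadratic tracking program with pairwise disk clearance. The main instances have $N=n^2$ unit-diameter disks with centers in a square of area $KN$, where $K\ge10^4$. The start and the target are two labelings of a square grid. A convex step may move to any point of any convex feasible set containing the current iterate. For all but an exponentially small fraction of the targets, the least number of convex steps that reach the global minimizer is $\Theta(1+\log N/\log K)$. The lower bound needs no limit on step length or computation, and it extends to polynomial arcs of fixed degree. The upper bound is attained by target-dependent waypoints, which need not decrease the cost, even if every contact normal is aligned with the current separation. Alignment can nevertheless delay progress: on an explicit instance solved by three convex steps, aligned steps retain half of the initial cost for $\Omega(\log N/\log K)$ iterations. In a separate two-lane example, normal refresh converges to the global minimizer but needs at least $N/8$ iterations to approach stationarity.

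**Keywords:** reverse-convex constraints; inner approximation; lower bounds; normal refresh; multi-agent reconfiguration; graph containers

**Mathematics Subject Classification:** 90C26, 90C60, 68U05

## 1. Introduction

We consider $N$ labeled disks in a square, a quadratic cost that draws each center toward its own target, and a clearance constraint for each pair. A standard treatment replaces the nonconvex feasible set by a convex subset containing the current iterate, solves the restricted problem, and repeats [2–5]. Every iterate is then collision-free.

Xue and Chen [1] analyzed one such procedure, normal refresh. It replaces each clearance constraint by a halfspace whose normal is the current separation direction. Under a uniform strict-point condition, its cluster points satisfy the Karush–Kuhn–Tucker (KKT) conditions. Their theorem gives neither a rate nor global optimality, and they exhibit a jammed strict saddle. One could hope to strengthen it through better normals, better weights, or a device that steers around jams. This paper determines, up to constant factors and on a natural family of instances, how few subproblems any such improvement can use.

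The difficulty is that one convex step can do a great deal. All disks move at once, each may cross the square, and adjacent lanes may slide past one another at any relative speed. Arguments based on travel distance therefore give nothing. Direct counting also fails, since even at unit resolution there are more than $N!$ candidate endpoints. We show that collision avoidance alone reduces the number of reachable endpoints to $K^{O(N)}$.

Items 1–3 below concern grid permutations with area $K\ge10^4$ per disk in a square of side $S$.

1. For most targets, any $r$ convex steps leave a cost of at least $NS^2K^{-Ar}$, provided $1\le r\le\log N/(A\log K)$. Here $A$ is an absolute constant, and the exponent has the optimal order. The lower bound extends to polynomial arcs of fixed degree (Theorem 6.2).
2. Every target is reachable in $O(1+\log N/\log K)$ steps using only the halfspaces of [1]. For most targets, other convex restrictions save at most a constant factor (Theorem 6.4 and Corollary 6.5).
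3. An explicit target is reached in three convex steps, whereas the halfspaces of [1] need $\Omega(\log N/\log K)$ steps to reduce the cost below half (Theorem 6.6).
4. In a two-lane corridor satisfying all hypotheses of [1, Thm. 6.17], approaching stationarity takes $\Omega(N)$ refreshes (Proposition 7.1).

## 2. Main results

Sections 4 and 5 define the program and three classes of steps. The central estimate is Theorem 6.1, and Corollary 6.5 is the resulting tight step bound. Section 7 treats the corridor. Appendix A contains the constructions, and Appendix B proves the lower bounds.

## 3. Related work

Inner-approximation analyses [1–3, 5] address stationarity or local optimality. Pan and Wu [4] gave an $O(\varepsilon^{-2})$ stationarity bound for a biconvex multiplier method. They also observed that consecutive accepted iterates of their practical algorithm share separating planes, so those iterates form convex steps in our sense. These convergence results do not bound the number of restrictions from below.

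Logarithmic lower bounds are known for discrete parallel reconfiguration. Aloupis et al. [6] noted one for labeled modular robots, and Constantinides et al. [7] proved a tight one for atom arrays with selective transfers. In both models a move has an $O(N)$-bit description by definition. Makespan bounds for disks [9] instead use a speed limit. Neither restriction is present here (Table 1). We know of no earlier superconstant lower bound for arbitrary simultaneous straight-line moves of well-separated disks in an obstacle-free square.

**Table 1.** Step models and the corresponding results.

| Work | One step | Result |
|---|---|---|
| Xue–Chen [1] | proximal solve on aligned halfspaces | KKT cluster points |
| Aloupis et al. [6] | one discrete operation per module | $\Omega(\log N)$ steps |
| Constantinides et al. [7] | masked order-preserving swap of two subgrids | $\Theta(\log N)$ steps |
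| This paper | any feasible segment or fixed-degree polynomial arc | $\Theta(1+\log N/\log K)$ steps |

The proofs use several established ideas. Independent sets are counted by the Kleitman–Winston procedure [10, 11]; the new input is a crossing estimate for families of paths. The lane construction is a planar form of the divide-and-conquer routing in [7, 8]. The aligned construction implements a Beneš network [12] with perfect shuffles [13]; the new part is its realization within the contact halfspaces. Theorem 6.6 adapts the logarithmic stretching argument of Crippa and De Lellis [14] and uses Minty's parametrization of monotone maps, as in Alberti and Ambrosio [15].

## 4. A reverse-convex permutation program

Fix an integer $n\ge2$ and a real spacing $h\ge100$. Set
$$N=n^2,\qquad S=hn,\qquad K=h^2=S^2/N,\qquad \mathcal U=([0,S]^2)^N .$$
These conventions hold everywhere except in Section 7. Norms are Euclidean, and unmarked logarithms are natural. The feasible set is
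$$\mathcal D=\{p\in\mathcal U:\ \|p_i-p_j\|\ge1\ \text{for all } i\ne j\}.$$

Let $g_1,\dots,g_N$ enumerate the grid $h\{0,\dots,n-1\}^2$. We call $h(x,y)$ the site $(x,y)$. A permutation $\sigma$ determines targets $t_i=g_{\sigma(i)}$ and the program
$$\min_{p\in\mathcal D}\ F_\sigma(p)=\frac12\sum_i\|p_i-t_i\|^2,\qquad p^0=g. \tag{4.1}$$
This is a reduced position model of the kind used in [1], with box constraints and all pairs present. Its unique minimizer is $t$, and $0\le F_\sigma\le NS^2$ on $\mathcal U$.

For unit vectors $\nu=(\nu_{ij})_{i<j}$, define the halfspace restriction
$$C(\nu)=\{q\in\mathcal U:\ \langle\nu_{ij},q_i-q_j\rangle\ge1\ \text{for all } i<j\}\subset\mathcal D .$$

## 5. Step classes and the normal-refresh iteration

Put $\nu_{ij}(p)=(p_i-p_j)/\|p_i-p_j\|$. For a cost $F$ and a weight $\kappa>0$, normal refresh is the iteration
$$p^{r+1}=\operatorname*{argmin}_{q\in C(\nu(p^r))}\Big\{F(q)+\frac\kappa2\|q-p^r\|^2\Big\}. \tag{5.1}$$

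**Definition 5.1** (Steps)**.** Let $p,q\in\mathcal D$. The transition $p\to q$ is

- an *aligned step* if $q\in C(\nu(p))$, that is,
$$\langle p_i-p_j,q_i-q_j\rangle\ge\|p_i-p_j\|\quad\text{for all } i\neq j; \tag{5.2}$$
- a *convex step* if some convex subset of $\mathcal D$ contains $p$ and $q$;
- a *degree-$k$ step* if a polynomial curve $[0,1]\to\mathcal D$ of degree at most $k$ joins $p$ to $q$.

Aligned steps are convex steps, and convex steps are exactly the degree-one steps. Halfspaces lose no generality among convex restrictions. Indeed, if $[p,q]\subset\mathcal D$, let $\nu_{ij}$ point toward the least-norm element of the segment $[p_i-p_j,q_i-q_j]$. Then $p,q\in C(\nu)$.

Let $V_r^{\rm al}(\sigma)$ and $V_r^{(k)}(\sigma)$ be the infima of $F_\sigma$ over configurations reachable from $g$ in $r$ aligned or degree-$k$ steps. Let $R^{\rm al}(\sigma)$ and $R^{(k)}(\sigma)$ be the least numbers of such steps that reach $t$. Stationary steps are allowed, so each $V_r$ is nonincreasing in $r$. Also,
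$$V_r^{(k)}\le V_r^{(1)}\le V_r^{\rm al},\qquad R^{(k)}\le R^{(1)}\le R^{\rm al}.$$

These definitions place no condition on how a step is selected. Their lower bounds therefore cover varying weights, modified costs, randomization, and feasible inexact solves. They also cover (5.1) with all normals taken from one delayed iterate, since $p^r$ is then reachable in at most $r$ aligned steps. Conversely, each aligned step $p\to q$ is an exact step (5.1) for the tracking cost with temporary target $q+\kappa(q-p)$.

## 6. Step complexity

### *6.1. Arbitrary convex restrictions and polynomial arcs*

**Theorem 6.1** (Size of the reachable set)**.** *For each $k\ge1$ there is a constant $a_k>0$ with the following property. For every $p^0\in\mathcal D$ and $r\ge1$, there is a list of at most $K^{a_krN}$ configurations such that each $p$ reachable from $p^0$ in $r$ degree-$k$ steps satisfies $\max_i\|p_i-q_i\|\le1/8$ for some $q$ in the list.*

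Thus a step conveys $O(\log K)$ bits per disk, however far the disks travel.

**Theorem 6.2** (Optimal order of the contraction exponent)**.** *Let $A_k=a_k+2$ and $b=\lfloor h/2\rfloor$.*

1. *There is a set $\mathcal E_k$ of at most $2^{-N}N!$ permutations such that every $\sigma\notin\mathcal E_k$ satisfies*
$$V_r^{(k)}(\sigma)\ge NS^2K^{-A_kr}\qquad\text{for } 1\le r\le\frac{\log N}{A_k\log K}. \tag{6.1}$$
2. *Every $\sigma$ satisfies*
$$V_r^{(1)}(\sigma)\le NS^2\,b^{-2\lfloor r/8\rfloor}\quad(r\ge0),\qquad R^{(1)}(\sigma)\le8\lceil\log_bn\rceil. \tag{6.2}$$

Since $b^2\ge K/5$, both bounds have the form $NS^2K^{-\Theta(r)}$ for $r\ge8$. In particular, at fixed $K$, no method made of convex steps has a superlinear bound on $F_\sigma/(NS^2)$ that is uniform in $N$. The proofs are in Appendices B.1, B.2, and A.1.

**Corollary 6.3** (Horizon for heterogeneous integrators)**.** *Let the agents be planar integrator chains of possibly different orders, each at most $k$, with inputs constant on each of $T$ common sampling intervals. Suppose their positions start at $g$, remain in $\mathcal D$ at all times, and end at $t$, where $\sigma\notin\mathcal E_k$ is not the identity. Then $T>\log N/(A_k\log K)$, even if the inputs are unbounded.*

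Indeed, each sampling interval is a degree-$k$ step. The corollary requires clearance between samples, whereas [1] imposes it only at the samples.

### *6.2. Aligned normals*

The construction behind (6.2) slides lanes past one another in a way that (5.2) forbids. A different construction achieves the same order of steps.

**Theorem 6.4** (Routing with aligned normals)**.** *Let $\beta=\lfloor(h/6)^{1/4}\rfloor\ge2$. Every permutation satisfies $R^{\rm al}(\sigma)\le80\lceil\log_\beta n\rceil$.*

**Corollary 6.5** (Tight step bound)**.** *For every nonidentity $\sigma\notin\mathcal E_k$,*
$$\max\Big\{1,\frac{\log N}{A_k\log K}\Big\}\le R^{(k)}(\sigma)\le R^{\rm al}(\sigma)\le80+1280\,\frac{\log N}{\log K}.$$
*Moreover, the worst-case number of convex steps needed to join two configurations in $\mathcal U$ whose separations are all at least $\sqrt2$ is $\Theta(1+\log N/\log K)$.*

Both statements are proved in Appendix A.2. On individual instances, the two step classes can differ by an unbounded factor.

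**Theorem 6.6** (A plateau caused by alignment)**.** *Let $n$ be even, and let $\sigma_0$ send site $(2a+e,y)$ to site $(a+en/2,y)$, where $0\le a<n/2$ and $e\in\{0,1\}$. Then $R^{(1)}(\sigma_0)\le3$, whereas*
$$V_r^{\rm al}(\sigma_0)\ge\tfrac12F_{\sigma_0}(g)\qquad\text{for } 0\le r\le\frac{\log N}{72\log K}.$$

Appendix B.3 contains the proof.

## 7. A corridor example

The preceding bounds concern the global objective. We now give a bound for stationarity, the property established in [1].

We use [1, Thm. 6.17] in the following form. Let the local constraints define a compact convex polyhedron, let $F$ be a convex quadratic, and run (5.1) exactly from a feasible start. Suppose that at every iteration some point of the polyhedron satisfies all contact halfspaces with a positive slack independent of the iteration. Then every cluster point is KKT for the disk program.

Take $N=2m$ and $L=16m^2$. Confine agents $A_1,\dots,A_m$ to $[-L,L]\times\{0\}$ and agents $B_1,\dots,B_m$ to $[-L,L]\times\{2\}$. These sets replace the square. Agent $A_i$ starts at abscissa $-2i$ and has target abscissa $2(m+1-i)$. Agent $B_i$ starts at $2i$ and has target $-2(m+1-i)$. The cost is $F(p)=\frac12\|p-t\|^2$. The *KKT residual* is the least norm of the Lagrangian gradient over admissible multipliers supported on active constraints.

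**Proposition 7.1** (Linearly many refreshes)**.** *For every $\kappa>0$, iteration (5.1) satisfies the strict-point condition on this instance and converges to $t$. Every sequence of aligned steps has KKT residual greater than $2$ at all iterations $r<N/8$. One convex step reaches $t$.*

*Proof.* The current iterate is feasible for (5.1), so $F(p^r)\le F(p^0)=4m(m+1)^2$. All abscissae therefore stay in $[-8m^2,8m^2]$. Doubling them gives a point of the local polyhedron. For a pair with horizontal offset $x$, the halfspace expression at this point is $2|x|\ge2$ within a lane and $(2x^2+4)/\sqrt{x^2+4}\ge2$ across lanes. The slack is thus at least $1$.

Aligned steps preserve the order within each lane. Let $Z$ be the polyhedron of lane configurations with the initial orders and gaps of at least $1$. It is feasible and contains $p^0$ and $t$, which proves the last assertion. Cross-lane constraints are never active, so the active constraint gradients at $p\in Z$ generate the normal cone $N_Z(p)$. For $\eta\in N_Z(p)$,
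$$\langle p-t+\eta,p-t\rangle\ge\|p-t\|^2 .$$
The residual is therefore at least $\|p-t\|$. Hence $t$ is the only KKT point in $Z$, and compactness and the cited theorem give $p^r\to t$.

Fix $B_j$, and let $x,x'$ be the horizontal offsets of $A_i$ from $B_j$ before and after an aligned step. Condition (5.2) reads $xx'+4\ge\sqrt{x^2+4}$, so $x\le-4$ forces $x'<0$. At most four of the $m$ offsets lie in $(-4,0)$. The number of nonnegative offsets starts at zero and thus grows by at most four per step. For $r<m/4$, some offset is still negative, while every target offset is at least $4$. It follows that $\|p^r-t\|>2$. ∎

## 8. Discussion

The two lower bounds in the square have different causes. Theorem 6.2 limits the information in a collision-free step, so better normals cannot remove it. Theorem 6.6 limits how quickly aligned steps can separate neighbors, and other normals do remove it. For a typical target the first obstruction already has the largest possible order, which explains why aligned halfspaces suffice in Corollary 6.5.

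The workspace matters in both directions. At fixed $K$ the step count grows like $\log N$, whereas $K\ge N^\varepsilon$ permits $O(1+1/\varepsilon)$ steps. In a corridor, aligned steps can need a number of iterations linear in $N$.

## 9. Limitations

The constructions use the entire target permutation and need not decrease $F_\sigma$. They do not show that (5.1), with its original cost, converges in logarithmically many steps. The lower bounds do not cover infeasible iterates or arbitrary restrictions that exclude the current point, such as those built from normals of different ages. Only Proposition 7.1 bounds a stationarity residual.

The constants are not optimized, and the bounds in Section 6 are informative only for very large $N$. For spacings $1\le h<100$, dilation shows that the lower bounds persist with $K$ replaced by $10^4$. No matching upper bound is claimed in that range.

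## 10. Conclusion

For most grid permutations with area $K\ge10^4$ per disk, $\Theta(1+\log N/\log K)$ convex steps are necessary and sufficient to reach the global minimizer. Polynomial arcs of fixed degree cannot improve this order, and suitably steered aligned steps attain it. Whether aligned steps can attain it while decreasing the original cost remains open.

## Appendix A. Constructions

### *A.1. Proof of Theorem 6.2(2)*

A *slide* moves all disks parallel to one axis. It is a convex step if each pair satisfies one of two conditions:

- the fixed coordinates differ by at least $1$;
- the moving coordinates have the same order, with a gap of at least $1$, at both ends.

Suppose the grid is partitioned into rectangular blocks, every site is occupied, and every disk lies in the block containing its target. Initially there is one block. We refine all blocks simultaneously.

Consider a block with $w$ columns and $v$ rows, using coordinates relative to its lower left site. Split it into at most $b$ horizontal slabs, indexed by $c\in\{0,\dots,b-1\}$. Slab $c$ has $v_c\le\lceil v/b\rceil$ rows and lowest row $y_c$. Class $c$ consists of the $wv_c$ disks whose targets lie in that slab.

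Number each class from zero, by increasing row and from left to right within a row. Write the number of a disk as $w\alpha+\xi$ with $0\le\xi<w$, and put $o=2c+(\alpha\bmod2)\le h-1$. Move the disk at site $(x,y)$ by four slides:
$$
\begin{aligned}
(hx,hy)&\to(hx,\,hy+o)\to(h\xi+c,\,hy+o)\\
&\to(h\xi+c,\,h(y_c+\alpha))\to(h\xi,\,h(y_c+\alpha)).
\end{aligned}
$$
All points lie in the square, and class $c$ ends on the sites of slab $c$, one disk per site.

The first and last slides are valid because they change offsets in $[0,h-1]$ attached to distinct sites. In the middle slides, the fixed coordinates of a pair are either equal or at least $1$ apart. If they are equal and the disks belong to different blocks, the blocks have disjoint ranges in the moving direction, so the second condition holds. It remains to check pairs in one block.

In the second slide, equal heights imply the same row, class, and parity of $\alpha$. The two numbers differ by less than $w$, so the values of $\alpha$ coincide. Thus $\xi$ and $x$ have the same order.

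In the third slide, equal abscissae imply the same $\xi$ and class. The numbers differ by a nonzero multiple of $w$, so the disk with larger $\alpha$ started in a strictly higher row. The order is again preserved. In both cases the gaps are at least $1$.

Take the slabs as the new blocks and repeat with the axes exchanged. After $8j$ steps, every block has at most $\lceil n/b^j\rceil$ rows and columns. Each coordinate error is then at most $h(\lceil n/b^j\rceil-1)\le Sb^{-j}$, and it vanishes once $b^j\ge n$. This proves (6.2). ∎

### *A.2. Proofs of Theorem 6.4 and Corollary 6.5*

Start with distinct points of $\mathbb Z^2$. A *horizontal move* replaces their first coordinates by integers so that every pair, with old difference $(u,v)$ and new difference $(u',v)$, satisfies
$$uu'>0\qquad\text{or}\qquad\max\{|u|,|u'|\}\le\beta|v|. \tag{A.1}$$
The new points are distinct, and the reverse of a move is a move. Vertical moves are defined symmetrically.

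**Lemma A.1.** *For a horizontal move $(x,y)\to(x',y)$, both transitions*
$$(x,y)\to(x',3\beta^2y)\to(x',y)$$
*satisfy (5.2).*

*Proof.* For the first, it suffices to show $uu'+3\beta^2v^2\ge|u|+|v|$. If $uu'>0$, this follows from integrality. Otherwise (A.1) bounds the left side below by $2\beta^2v^2\ge|u|+|v|$. For the second, integrality gives $u'^2+3\beta^2v^2\ge|u'|+3\beta^2|v|$. ∎

*Appending* a digit means $x\mapsto\beta x+e$, where $e\in\{0,\dots,\beta-1\}$ may depend on the disk. This is a move: a nonzero $u$ keeps its sign, while $u=0$ implies $|v|\ge1$ and $|u'|<\beta$. By reversal, *dropping* the last digit is a move whenever the resulting points are distinct. The same holds for $y$.

Put $\ell=\lceil\log_\beta n\rceil$ and $n'=\beta^\ell<\beta n$. The scalings $g\to g/h$ and $t/h\to t$ are aligned steps. Between them, fill the empty points of $\{0,\dots,n'-1\}^2$ with fictitious disks, and extend $\sigma$ by the identity. Removing these disks later only removes constraints. Encode a point by its base-$\beta$ digits as the word
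$$(x_{\ell-1},\dots,x_0,y_0,\dots,y_{\ell-1}).$$

**Exchange.** Any permutation of the words that changes only $x_0$ takes four moves. Append $x_0$ to $y$, drop it from $x$, append the new digit to $x$, and drop the last digit of $y$. The points are distinct after each drop.

**Shuffle.** The cyclic left shift of all words takes six moves. First append $y_0$ to $x$ and drop it from $y$. The resulting points are distinct and have the form $(n'a+z,Y)$, with $0\le a<\beta$, $0\le z<n'$, and $0\le Y<n'/\beta$. Continue with
$$
\begin{aligned}
(n'a+z,\,Y)&\to(2n'a+z,\,Y)\to(2n'a+z,\,2n'a+Y)\\
&\to(z,\,2n'a+Y)\to(z,\,(n'/\beta)a+Y).
\end{aligned}
$$
The first and last of these transitions preserve both strict order and equality in the changed coordinate, so they are moves.

In each middle transition, the moving difference of a pair changes by $2n'|\Delta a|$ in modulus, while the fixed difference has modulus at least $n'|\Delta a|$. If the old and new moving differences have nonpositive product, both have modulus at most $2n'|\Delta a|$. Since $\beta\ge2$, condition (A.1) holds. The final word is the required shift.

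**Routing.** Every permutation of the words of length $m$ is a product of $2m-1$ permutations that change only positions $1,2,\dots,m,\dots,2,1$, respectively [12]. We recall the argument. For each assignment $(e,w)\mapsto(e',w')$, where $e,e'$ are the digits in position 1, draw an edge from $w$ to $w'$. This bipartite multigraph is $\beta$-regular, so König's theorem gives a proper edge coloring with $\beta$ colors. Replace $e$ by the color, permute $w$ inductively for each color, and replace the color by $e'$.

Apply this with $m=2\ell$, numbering positions cyclically from $x_0$. Shuffles bring each position in turn to the place of $x_0$. We need $2m-1$ exchanges, $m-1$ shuffles, and $m-1$ inverse shuffles, or $20m-16$ moves. Lemma A.1 and the two scalings give at most $80\ell$ steps.

All coordinates in the moves lie in $[0,2\beta n']$. Those in Lemma A.1 therefore lie in $[0,6\beta^3n']$, and $6\beta^3n'\le6\beta^4n\le S$. This proves Theorem 6.4. ∎

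*Proof of Corollary 6.5.* The lower bound follows from (6.1). Since $\lfloor x\rfloor\ge\sqrt x$ for $x\ge2$ and $h/6\ge\sqrt h$, we have $\beta\ge K^{1/32}$. Theorem 6.4 gives the upper bound.

For the last assertion we use the assignment argument of [17]. Given $p$ with separations at least $\sqrt2$, choose a grid labeling $q$ minimizing $\|p-q\|$. Comparing with a transposition gives $\langle\Delta p,\Delta q\rangle\ge0$ for each pair. Hence
$$\|(1-s)\Delta p+s\Delta q\|^2\ge2(1-s)^2+2s^2\ge1\qquad(0\le s\le1).$$
Each of the two configurations is thus one convex step from a grid labeling, and (6.2) joins the labelings. ∎

## Appendix B. Lower bounds

### *B.1. Proof of Theorem 6.1*

In this subsection, positive constants $c,C,C_0$ depend only on $k$, and $C$ may change between occurrences.

**Discretization.** Let $L_0,\dots,L_k$ be the Lagrange basis for the nodes $0,1/k,\dots,1$. Put $\Lambda=\max_{s\in[0,1]}\sum_l|L_l(s)|$ and $\delta=1/(8\Lambda)$. Round coordinates to the nearest multiple of $\delta$, with ties upward. For a planar polynomial path $x$ of degree at most $k$, let $\tilde x$ interpolate its rounded nodal values. Then
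$$\|\tilde x(s)-x(s)\|\le\sqrt2\,\Lambda\delta/2<1/8 ,$$
and the endpoints of $\tilde x$ are the rounded endpoints of $x$.

Let $W$ be the finite set of polynomial paths $[0,1]\to[-1,S+1]^2$ of degree at most $k$ with nodal values in $\delta\mathbb Z^2$. Define a graph on $W$ by joining two distinct paths if their distance is at most $1/2$ at some time. The rounded paths of a degree-$k$ step stay at least $3/4$ apart, so they form an independent set of size $N$.

Partition $[-1,S+1]^2$ into $M=\lceil3(S+2)\rceil^2$ equal square cells. Each has diameter less than $1/2$, and $N\le M\le16KN$. Set $\gamma=1/(2k(k+1))$.

**Lemma B.1** (Crossing estimate)**.** *If $m\ge2^{2k+3}$ and $X\subset W$ has $|X|\ge mM$, then some path in $X$ has at least $cm^{1+\gamma}$ neighbors in $X$.*

*Proof.* Let $\mu(x,x')$ be the measure of $\{s\in[0,1]:\|x(s)-x'(s)\|\le1/2\}$. At each time, Cauchy–Schwarz gives at least $|X|^2/M$ ordered pairs in a common cell, including diagonal pairs. Integrating in time and averaging yields $x\in X$ with
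$$\sum_{x'\in X}\mu(x,x')\ge m. \tag{B.1}$$

Put $w=(\delta/4)(m/2)^{1/(2k+2)}$. Call $x'$ *near* if each of its $2k+2$ nodal coordinates is within $w$ of the corresponding coordinate of $x$. There are at most $(2w/\delta+1)^{2k+2}\le m/2$ near paths, including $x$. The other paths therefore contribute at least $m/2$ to (B.1).

The Remez inequality [18, Sec. 5.1] implies the following: if a real polynomial $P$ of degree at most $k$ satisfies $|P|\le H$ on a subset of $[0,1]$ of measure $\mu>0$, then $\max_{[0,1]}|P|\le H(4/\mu)^k$.

If $x'$ is not near, some coordinate of $x'-x$ exceeds $w$ in modulus at a node. Taking $H=1/2$ gives $\mu(x,x')\le4(2w)^{-1/k}$. Hence $x$ has at least $(m/8)(2w)^{1/k}=cm^{1+\gamma}$ neighbors. ∎

The gain $m^\gamma$ is what makes the sum over scales in the next proof converge.

**Lemma B.2.** *The graph has at most $K^{a_kN}$ independent sets of size $N$, for a constant $a_k$.*

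*Proof.* Choose $m_0=\lceil C_0K^{2/\gamma}\rceil$, with $C_0$ so large that $m_0\ge2^{2k+3}$ and $cm_0^{1+\gamma}\ge1$. Put $m_j=2^jm_0$, and fix an ordering of $W$.

Given an independent set $I$ of size $N$, start with $X=W$. While $|X|>m_0M$, take the first vertex $x$ of maximum degree in the graph induced on $X$, and ask whether $x\in I$.

- If not, delete $x$ from $X$.
- If so, select $x$, and delete it and all its neighbors from $X$.

Throughout, every unselected element of $I$ remains in $X$.

Phase $j$ consists of the questions asked while $m_jM<|X|\le2m_jM$. It has at most $2m_jM$ questions. By Lemma B.1, each positive answer deletes at least $cm_j^{1+\gamma}$ vertices. The phase therefore has at most
$$u_j=\frac{2M}{c\,m_j^\gamma}\le 2m_jM$$
positive answers.

A set of size at most $v$ has at most $(ev/u)^u$ subsets of size at most $u$, for any real $0<u\le v$. Thus the positions of the positive answers in phase $j$ can be chosen in at most
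$$\big(ec\,m_j^{1+\gamma}\big)^{u_j}\le\exp\big(CMm_j^{-\gamma/2}\big)$$
ways. These positions, over all phases, determine the entire run, including the selected vertices and the final $X$. Since $\sum_jm_j^{-\gamma/2}\le C/K$ and $M\le16KN$, there are at most $e^{CN}$ runs.

The unselected part of $I$ is a subset of the final $X$ of size at most $N$. It has at most $(em_0M/N)^N$ possibilities. The total is at most $(CK^{1+2/\gamma})^N\le K^{a_kN}$, because $K\ge10^4$. ∎

The rounded starting points of a step are distinct. Given their labels, the independent set of rounded paths therefore determines the labeled rounded endpoint. Each rounded configuration thus has at most $K^{a_kN}$ rounded successors. Consecutive steps use the same rounding at their common configuration, so induction on $r$ proves Theorem 6.1. ∎

### *B.2. Proof of Theorem 6.2(1)*

Fix $q\in(\mathbb R^2)^N$ and $\rho\ge h$. Bounding a unimodal lattice sum by its maximum plus its integral gives
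$$\sum_je^{-\|q_i-g_j\|^2/\rho^2}\le(1+\sqrt\pi\rho/h)^2.$$
The number of permutations with $\sum_i\|q_i-g_{\sigma(i)}\|^2\le N\rho^2$ is consequently at most
$$e^N\prod_i\sum_je^{-\|q_i-g_j\|^2/\rho^2}\le(21\rho^2/h^2)^N.$$
Since $N!\ge(N/e)^N$, their fraction is at most $(58\rho^2/S^2)^N$.

Put $\rho_r^2=S^2K^{-(a_k+1)r}$. For $r$ in the range of (6.1), we have $\rho_r\ge h$. Let $\mathcal E_k$ contain those $\sigma$ for which $\|q-t\|^2\le N\rho_r^2$ for some such $r$ and some $q$ in the $r$-step list of Theorem 6.1 with $p^0=g$. The lists do not depend on $\sigma$, so
$$\frac{|\mathcal E_k|}{N!}\le\sum_{r\ge1}K^{a_krN}\big(58K^{-(a_k+1)r}\big)^N\le2\Big(\frac{58}K\Big)^N\le2^{-N}.$$

If $\sigma\notin\mathcal E_k$, each $p$ reachable in $r$ steps satisfies $\|p-t\|\ge\sqrt N(\rho_r-1/8)\ge\sqrt N\rho_r/2$. Hence $F_\sigma(p)\ge N\rho_r^2/8\ge NS^2K^{-A_kr}$. ∎

### *B.3. Proof of Theorem 6.6*

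A map $Q$ is *firmly nonexpansive* if $\|Q(z)-Q(z')\|^2\le\langle Q(z)-Q(z'),z-z'\rangle$ for all $z,z'$. Bauschke [16] proved that such a map on a nonempty subset of a Hilbert space has a firmly nonexpansive extension to the whole space, with range in the closed convex hull of its original range.

**Lemma B.3** (Mean logarithmic stretch)**.** *For an aligned step $p\to q$, define*
$$\lambda_i=\max\Big\{1,\ \max_{j\ne i}\frac{\|q_i-q_j\|}{\|p_i-p_j\|}\Big\}.$$
*Then $N^{-1}\sum_i\log\lambda_i\le3\log K$.*

*Proof.* Fix $\lambda\ge1$ and set $z_i=p_i+q_i/\lambda\in[0,2S]^2$. By (5.2), these points are at least $1$ apart, and $Q(z_i)=q_i/\lambda$ is firmly nonexpansive. Extend it to $Q:\mathbb R^2\to[0,S/\lambda]^2$.

The extension is 1-Lipschitz. At almost every point, $\|DQ\,v\|^2\le\langle DQ\,v,v\rangle$ for all $v$, and hence $\|DQ\|_F^2\le\operatorname{div}Q$. Integration along coordinate lines gives
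$$\int_{[-6S,8S]^2}\|DQ\|_F^2\le28S^2/\lambda. \tag{B.2}$$

Suppose $\lambda_i>\lambda$, and choose $j$ attaining the maximum. Write $z_j-z_i=\rho_iv$ with $\|v\|=1$. Then $1\le\rho_i\le3S$ and $\|Q(z_j)-Q(z_i)\|\ge\rho_i/2$. For $z\in B(z_i,\rho_i/8)$, the Lipschitz bound gives $\|Q(z+\rho_iv)-Q(z)\|\ge\rho_i/4$. Cauchy–Schwarz then yields, for almost every such $z$,
$$\frac{\rho_i^2}{16}\le\rho_i\int_0^{\rho_i}\|DQ(z+sv)\|_F^2\,ds .$$
Integrating over $z$, we obtain
$$\int_{B(z_i,2\rho_i)}\|DQ\|_F^2\ge\frac{\pi\rho_i^2}{1024}. \tag{B.3}$$

These balls lie in the domain of (B.2). The finite Vitali covering lemma gives a disjoint subfamily whose threefold enlargements cover them. By an area comparison, $B(z_i,6\rho_i)$ contains at most $(12\rho_i+1)^2\le169\rho_i^2$ of the points $z_j$. Combining (B.2) and (B.3),
$$\#\{i:\lambda_i>\lambda\}\le169\cdot\frac{1024}\pi\cdot\frac{28S^2}\lambda\le2\cdot10^6\,\frac{KN}\lambda .$$
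Therefore
$$\frac1N\sum_i\log\lambda_i\le\int_0^\infty\min\{1,\,2\cdot10^6Ke^{-u}\}\,du=1+\log(2\cdot10^6K)\le3\log K.\qquad ∎$$

To reach the target of $\sigma_0$ in three slides, raise the odd columns by $1$, slide every disk to its target abscissa, and lower the raised disks. The middle slide preserves the order at each height. Thus $R^{(1)}(\sigma_0)\le3$.

The lower bound is trivial for $r=0$. Otherwise $N\ge K^{72}$, so $\log(n/20)\ge\frac14\log N$. Let $G_i$ be the product of the factors $\lambda_i$ over $r$ aligned steps. Then $\|p_i^r-p_j^r\|\le G_i\|g_i-g_j\|$ for all $j$, and Lemma B.3 gives
$$\frac1N\sum_i\log G_i\le3r\log K\le\frac16\log\frac n{20}.$$
Since $G_i\ge1$, at most $N/6$ disks have $G_i>n/20$.

Pair the disks starting at sites $(2a,y)$ and $(2a+1,y)$. A pair starts at distance $h$, so it can end more than $S/20$ apart only if both members have $G_i>n/20$. At least $5N/12$ pairs therefore end within distance $S/20$.

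The targets of each pair are $S/2$ apart. For each of these pairs, the two tracking errors sum to at least $9S/20$, and so
$$F_{\sigma_0}(p^r)\ge\frac{5N}{12}\cdot\frac14\Big(\frac{9S}{20}\Big)^2\ge\frac{NS^2}{48}.$$
Finally, $F_{\sigma_0}(g)=nh^2\sum_{a=0}^{n/2-1}a^2\le NS^2/24$. ∎
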